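# A One-Inequality Proof of the Guarantees of the Conditional Evidence Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conditional evidence lower bound (CELBO), which Miyaguchi, Katsuki, Koseki and Iwamori (2022) introduced for prediction from incomplete features. They showed that the bound is valid and tight, that its gap controls the prediction error, and that a surrogate transform bounds its gradients without changing the tight parameters. Their argument combines three variational bounds, the data processing inequality and the monotonicity of the Rényi divergence. We replace these five ingredients with one chain of inequalities, which uses $1+\ln x\le x$ once and Young's inequality once. The prediction bound is recovered with its original constant, which is optimal. We also lower the gradient constant from $9K$ to $7K$, under a hypothesis that the original proof uses but its statement lists only in part.

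## 1 Introduction

We consider predicting a target $\mathbf y$ from a record $\mathbf u$, which consists of a partly observed feature vector and its missingness mask. A latent variable model $p(\mathbf y,\mathbf u,\mathbf z|\theta)$ can express how the entries went missing. Training it for prediction means maximizing $\ln p(\mathbf y,\mathbf u|\theta)-\ln p(\mathbf u|\theta)$, and both terms involve intractable integrals.

Miyaguchi et al. (2022), henceforth MKKI, handle this objective with CELBO. Their main result, Section 3 of their paper, is not stated as a single theorem. It consists of four guarantees: the bound and its tightness, the preservation of effective parameters, the boundedness of gradients, and the accuracy of prediction. We prove all four.

MKKI bound the two log integrals separately, one from below and one from above. Our proof compares the two importance weights directly. After rescaling, they estimate the same number, and the objective takes the logarithm of one and a power of the other. The bound then comes from
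$$\ln x\;\le\;x-1\;\le\;(x^\alpha-1)/\alpha .$$
Multiplying both weights by a function of the target turns the same comparison into the prediction guarantee. No divergence on the latent space is needed.

The simplification concerns the bound, its equality case and the prediction guarantee. The two statements on the surrogate transform are short computations, for which we keep the approach of MKKI.

Section 2 fixes the setting and recalls the existing argument. Section 3 states the results, and Section 4 gives two examples that mark their limits. Section 5 discusses earlier work and Section 6 concludes. Appendix A contains the complete proofs.

## 2 Preliminary

### 2.1 Model and Objective

**Parameters.** Fix $\alpha>1$ and put $\beta:=1-1/\alpha$. A parameter $\omega=(\theta,\phi,\psi,\xi)$ specifies a joint density $p(\mathbf y,\mathbf u,\mathbf z|\theta)$, two variational densities $q(\mathbf z|\mathbf y,\mathbf u,\phi)$ and $q(\mathbf z|\mathbf u,\psi)$, and a real function $f(\mathbf u;\xi)$. Densities are taken with respect to $\sigma$-finite measures. We assume no factorization of $p$, so every missingness mechanism is covered.

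We consider instances $(\mathbf y,\mathbf u)$ at which $p(\mathbf y,\mathbf u|\theta)$ and $p(\mathbf u|\theta)$ are positive and finite. Define
$$
w(\mathbf u,\mathbf z):=\frac{p(\mathbf u,\mathbf z|\theta)\,e^{-f(\mathbf u;\xi)}}{q(\mathbf z|\mathbf u,\psi)} .
$$
As is implicit in MKKI, the denominator is positive wherever the numerator is. We set $0/0:=0$.

**Objective.** Draw $\mathbf z_\phi\sim q(\cdot|\mathbf y,\mathbf u,\phi)$ and $\mathbf z_\psi\sim q(\cdot|\mathbf u,\psi)$. The stochastic objective (Equation 13 of MKKI) is
$$
\hat{\mathcal L}(\omega):=\ln\frac{p(\mathbf y,\mathbf u,\mathbf z_\phi|\theta)\,e^{-f(\mathbf u;\xi)}}{q(\mathbf z_\phi|\mathbf y,\mathbf u,\phi)}-\frac{w(\mathbf u,\mathbf z_\psi)^\alpha-1}{\alpha}. \tag{1}
$$
CELBO is its mean, and the gap is $\Delta(\omega):=\ln p(\mathbf y|\mathbf u,\theta)-\mathbb E\,\hat{\mathcal L}(\omega)$.

**Predictor.** Predictions average the decoder over samples of $\mathbf z_\psi$. The mean predictor is
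$$
p(\mathbf y'|\mathbf u,\bar\theta):=\int p(\mathbf y'|\mathbf u,\mathbf z,\theta)\,q(\mathbf z|\mathbf u,\psi)\,\mathrm d\mathbf z .
$$
MKKI write the decoder as $p(\mathbf y'|\mathbf z,\theta)$, which is the case where it does not depend on $\mathbf u$.

### 2.2 The Existing Argument

MKKI construct CELBO in three steps.

1. The evidence lower bound on $\ln p(\mathbf y,\mathbf u|\theta)$ follows from the nonnegativity of the Kullback–Leibler (KL) divergence.
2. The $\chi$ upper bound on $\ln p(\mathbf u|\theta)$ follows from the nonnegativity of the Rényi divergence.
3. A second upper bound removes the logarithm from the first by adding another nonnegative term.

Tightness is read from the equality cases of these steps. The prediction guarantee needs two more.

4. The data processing inequality passes from targets to latent variables.
5. The Rényi divergence of order $\alpha$ dominates the KL divergence.

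None of these five facts is used below.

## 3 A Direct Analysis of CELBO

We first state the inequality on which the analysis rests, and then the four guarantees in their original order.

### 3.1 The Variational Bound

**Proposition 1** (Test-function inequality). *Let $Y\sim p(\cdot|\mathbf u,\theta)$. Let $r\ge0$ be a measurable function such that $\int r(\mathbf y')\,p(\mathbf y'|\mathbf u,\bar\theta)\,\mathrm d\mathbf y'=1$ and $\mathbb E\ln r(Y)$ exists in $[-\infty,\infty]$. Then*
$$
\Delta(\omega)\ \ge\ \beta\;\mathbb E\ln r(Y).
$$

The choice $r\equiv1$ gives the first guarantee, which MKKI state after their Equation 12.

**Proposition 2** (Validity and tightness). *We have $\Delta(\omega)\ge0$. Equality holds if and only if $f(\mathbf u;\xi)=\ln p(\mathbf u|\theta)$ and, for almost every $\mathbf z$,*
$$
q(\mathbf z|\mathbf u,\psi)=p(\mathbf z|\mathbf u,\theta),\qquad q(\mathbf z|\mathbf y,\mathbf u,\phi)=p(\mathbf z|\mathbf y,\mathbf u,\theta).
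$$

Thus the gap can be closed for every $\theta$, provided that the variational families contain these three functions.

### 3.2 The Surrogate Transform

Let $G(w):=1$ for $0\le w\le1$ and $G(w):=(1+\alpha\ln w)^{1/\alpha}/w$ for $w\ge1$, so that $0<G\le1$. The surrogate transform of MKKI is $T\omega:=(\theta',\phi,\psi,\xi')$, where
$$
p(\mathbf y,\mathbf u,\mathbf z|\theta'):=\frac{G(w(\mathbf u,\mathbf z))}{Z}\,p(\mathbf y,\mathbf u,\mathbf z|\theta),\qquad f(\mathbf u;\xi'):=f(\mathbf u;\xi)-\ln Z, \tag{2}
$$
and $Z\in(0,1]$ normalizes the density. Parameters are identified when the functions they specify agree almost everywhere.

**Definition 3** (Effective parameters). *A parameter $\omega$ is effective if $\Delta(\omega)=0$ for almost every instance $(\mathbf y,\mathbf u)$ under its model. For a set $\Omega$ of parameters, $\Theta_0(\Omega)$ denotes its effective members.*

**Proposition 4** (Preservation; Proposition 2 of MKKI). *Every set $\Omega$ of parameters satisfies $\Theta_0(T(\Omega))=\Theta_0(\Omega)$.*

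In the next statement, $\nabla$ is the gradient in $\omega$. The samples may be held fixed or reparametrized, and the components of $\omega$ may share weights.

**Proposition 5** (Gradient bound; Proposition 3 of MKKI, where the constant is $9K$). *Suppose that the gradients of*
$$
\ln p(\mathbf y,\mathbf u,\mathbf z_\phi|\theta),\quad \ln q(\mathbf z_\phi|\mathbf y,\mathbf u,\phi),\quad f(\mathbf u;\xi),\quad \ln p(\mathbf u,\mathbf z|\theta),\quad \ln q(\mathbf z|\mathbf u,\psi)
$$
*exist and have norm at most $K$ for $\mathbf z\in\{\mathbf z_\phi,\mathbf z_\psi\}$. Then $\|\nabla(\hat{\mathcal L}\circ T)(\omega)\|\le7K$.*

MKKI list the last two bounds only at $\mathbf z_\psi$. However, the transformed objective evaluates $w$ at both samples, and their proof applies $\|\nabla\ln w\|\le3K$ to both occurrences. Our hypothesis is the one that their proof uses. It coincides with the printed one if the samples are held fixed and the bounds hold for all values of $\mathbf z$. For reparametrized gradients the printed list is insufficient, as Section 4.2 shows.

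### 3.3 Prediction

The last guarantee is Proposition 1 with $r$ equal to the ratio of the exact predictive density to the approximate one.

**Proposition 6** (Prediction error; Proposition 4 of MKKI). *We have*
$$
D_{\mathrm{KL}}\big(p(\cdot|\mathbf u,\theta)\,\big\|\,p(\cdot|\mathbf u,\bar\theta)\big)\ \le\ \frac{\alpha}{\alpha-1}\,\Delta(\omega).
$$

## 4 Examples

The proofs do not depend on this section. In both examples $\mathbf u$ takes a single value.

### 4.1 Optimality of the Prediction Constant

**Setting.** Let $\mathbf z\in\{0,1\}$ and let the decoder output $\mathbf y=\mathbf z$. The model and $q(\cdot|\mathbf y,\mathbf u,\phi)$ put all their mass on $\mathbf z=0$, while $q(\cdot|\mathbf u,\psi)$ is uniform. Take $f=\beta\ln2$ and $\mathbf y=0$.

**Result.** The variable $w(\mathbf u,\mathbf z_\psi)^\alpha$ is $2$ or $0$ with equal probability, so Equation 1 gives $\Delta=\beta\ln2$. The KL divergence in Proposition 6 is $\ln2$. Hence that proposition holds with equality, for every $\alpha>1$.

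### 4.2 The Need for Gradient Bounds at Both Samples

**Setting.** Let $\mathbf z$ be standard Cauchy and independent of $\mathbf y$. Fix $q(\cdot|\mathbf y,\mathbf u,\phi)=\mathcal N(0,1)$ and $f=0$. The only free parameter is $\psi\in\mathbb R$, with $q(\cdot|\mathbf u,\psi)=\mathcal N(\psi,1)$ and $\mathbf z_\psi=\psi+\epsilon$, where $\epsilon\sim\mathcal N(0,1)$.

**Result.** Four of the five gradients listed by MKKI vanish. The fifth is $-2\mathbf z_\psi/(1+\mathbf z_\psi^2)$, so their list holds with $K=1$. Equation 7 below gives
$$
\nabla(\hat{\mathcal L}\circ T)=\lambda\,(\mathbf z_\phi-\psi)+\mu\,\frac{2\mathbf z_\psi}{1+\mathbf z_\psi^2},\qquad \lambda,\mu\in[0,1].
$$
As $|\mathbf z_\phi|\to\infty$, we have $w(\mathbf u,\mathbf z_\phi)\to\infty$ and hence $\lambda\to1$. The gradient is therefore unbounded.

## 5 Related Work

The objective, the surrogate transform and the four guarantees are due to MKKI, and theirs is the only earlier proof that we know of. It builds on the $\chi$ upper bound of Dieng et al. (2017). Kuleshov & Ermon (2017) linearized the logarithm in the case $\alpha=2$ of that bound, for partition functions. Ji & Shen (2019) compared the gap of the $\chi$ bound with the KL divergence from the posterior, which is step 5 of Section 2.2. Bouchard & Lakshminarayanan (2015) bounded integrals from above by Hölder's inequality and showed that a small gap forces a good approximation.

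The devices in our proof are also known. Reading a variational lower bound as the mean logarithm of an unbiased estimator is standard; see Domke & Sheldon (2018). The tangent bound on the logarithm underlies the estimators of Nguyen et al. (2010) and Poole et al. (2019).

The work closest to Proposition 1 is on variational formulas for the Rényi divergence (Atar et al., 2015; Birrell et al., 2021). There, Hölder's inequality is applied to a density ratio and a test function, with the exponents that we use in Young's inequality. Sreekumar & Kato (2025) give a partly linearized form. Restricting a test function to the output of a channel is a folklore route to data processing. Our contribution is to apply these devices to the whole of CELBO at once, which makes the intermediate bounds and divergences unnecessary.

## 6 Conclusion

The validity, tightness and predictive accuracy of CELBO follow from one inequality evaluated at two test functions. Its equality case gives the preservation of effective parameters, and the chain rule gives the gradient bound. The argument uses nothing about missingness, so it applies to the conditional likelihood of any latent variable model with densities.

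## References

- R. Atar, K. Chowdhary and P. Dupuis. Robust bounds on risk-sensitive functionals via Rényi divergence. *SIAM/ASA Journal on Uncertainty Quantification*, 2015.
- J. Birrell, P. Dupuis, M. A. Katsoulakis, L. Rey-Bellet and J. Wang. Variational representations and neural network estimation of Rényi divergences. *SIAM Journal on Mathematics of Data Science*, 2021. arXiv:2007.03814.
- G. Bouchard and B. Lakshminarayanan. Approximate inference with the variational Hölder bound. arXiv:1506.06100, 2015.
- A. B. Dieng, D. Tran, R. Ranganath, J. Paisley and D. M. Blei. Variational inference via $\chi$ upper bound minimization. *NeurIPS*, 2017.
- J. Domke and D. Sheldon. Importance weighting and variational inference. *NeurIPS*, 2018.
- C. Ji and H. Shen. Stochastic variational inference via upper bound. arXiv:1912.00650, 2019.
- V. Kuleshov and S. Ermon. Neural variational inference and learning in undirected graphical models. *NeurIPS*, 2017.
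- K. Miyaguchi, T. Katsuki, A. Koseki and T. Iwamori. Variational inference for discriminative learning with generative modeling of feature incompletion. *ICLR*, 2022.
- X. Nguyen, M. J. Wainwright and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 2010.
- B. Poole, S. Ozair, A. van den Oord, A. A. Alemi and G. Tucker. On variational bounds of mutual information. *ICML*, 2019.
- S. Sreekumar and K. Kato. Deviation inequalities for Rényi divergence estimators via variational expression. arXiv:2508.09382, 2025.

## A Proofs

We drop $\theta$ from the notation and write $q_\phi(\mathbf z)$, $q_\psi(\mathbf z)$, $w(\mathbf z)$ and $f$. Besides Tonelli's theorem, we use two facts about nonnegative numbers:

- $1+\ln x\le x$, with equality only at $x=1$.
- Young's inequality, $a\,b^\beta\le a^\alpha/\alpha+\beta b$, with equality only when $a^\alpha=b$.

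### A.1 Proof of Proposition 1

*Proof.* By Equation 1,
$$
\Delta=\frac{\mathbb E\,W^\alpha-1}{\alpha}-\mathbb E\ln R,\qquad\text{where}\quad W:=w(\mathbf z_\psi),\quad R:=\frac{p(\mathbf y,\mathbf u,\mathbf z_\phi)\,e^{-f}}{p(\mathbf y|\mathbf u)\,q_\phi(\mathbf z_\phi)} . \tag{3}
$$
Put $c:=p(\mathbf u)e^{-f}$. Take $Y$ independent of $\mathbf z_\phi$, and draw $\bar Y\sim p(\cdot|\mathbf u,\mathbf z_\psi)$, so that $\mathbb E\,r(\bar Y)=1$. Cancelling $q_\phi$ and $q_\psi$ in the respective integrals gives, for every measurable $g\ge0$,
$$
\mathbb E\,R\le c,\qquad \mathbb E[W g(\bar Y)]=e^{-f}\!\iint g(\mathbf y')\,p(\mathbf y',\mathbf u,\mathbf z)\,\mathrm d\mathbf z\,\mathrm d\mathbf y'=c\;\mathbb E\,g(Y). \tag{4}
$$
In particular $\mathbb E\ln R<\infty$, so $\Delta$ is well defined. If $\Delta=\infty$ there is nothing to prove. Otherwise both expectations in Equation 3 are finite. Applying $1+\ln x\le x$, then Equation 4 with $g=r^\beta$, then Young's inequality, we obtain
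$$
1+\mathbb E\ln R+\beta\,\mathbb E\ln r(Y)\ \le\ \mathbb E\big[R\,r(Y)^\beta\big]\ \le\ \mathbb E\big[W\,r(\bar Y)^\beta\big]\ \le\ \frac{\mathbb E\,W^\alpha}{\alpha}+\beta . \tag{5}
$$
By Equation 3, the right end minus the left end equals $\Delta-\beta\,\mathbb E\ln r(Y)$. $\square$

### A.2 Proof of Proposition 2

*Proof.* Taking $r\equiv1$ gives $\Delta\ge0$. If $\Delta=0$, the first and last steps of Equation 5 are equalities, so $R=W=1$ almost surely.

The condition $W=1$ says that $q_\psi(\mathbf z)=p(\mathbf u,\mathbf z)e^{-f}$ almost everywhere. Integrating gives $e^f=p(\mathbf u)$, and hence $q_\psi=p(\cdot|\mathbf u)$. The condition $R=1$ now says that $q_\phi=p(\cdot|\mathbf y,\mathbf u)$ almost everywhere on $\{q_\phi>0\}$. Both densities have mass one, so they agree almost everywhere.

Conversely, the three identities give $R=W=1$ almost surely, so $\Delta=0$ by Equation 3. $\square$

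### A.3 Proof of Proposition 4

*Proof.* By Equation 2, $T$ multiplies $p\,e^{-f}$ by $G(w)>0$. It therefore keeps the null sets of the model and replaces $w$ with $w'=wG(w)$, that is,
$$
(w')^\alpha=\begin{cases}w^\alpha,& w\le1,\\ 1+\alpha\ln w,& w\ge1.\end{cases} \tag{6}
$$
Thus $w'=1$ exactly where $w=1$. If either $\omega$ or $T\omega$ is effective, Proposition 2 then gives $w=1$ almost surely under the model. In that case $G(w)=1$ almost surely and $Z=1$, so $T\omega=\omega$. This proves both inclusions. $\square$

### A.4 Proof of Proposition 5

*Proof.* In Equation 1, the transform adds $\ln(w'/w)$ at $\mathbf z_\phi$ and replaces $w$ with $w'$ at $\mathbf z_\psi$. By Equation 6, both $\ln(w'/w)$ and $(w')^\alpha/\alpha$ are continuously differentiable functions of $t=\ln w$. With $t_+:=\max\{t,0\}$, their derivatives are $-\lambda$ and $\mu$, where
$$
\lambda:=\frac{\alpha t_+}{1+\alpha t_+}\in[0,1],\qquad \mu:=\min\{e^{\alpha t},1\}\in[0,1].
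$$
Evaluate $\lambda$ at $\mathbf z_\phi$ and $\mu$ at $\mathbf z_\psi$. The chain rule gives
$$
\nabla(\hat{\mathcal L}\circ T)=\nabla\ln\frac{p(\mathbf y,\mathbf u,\mathbf z_\phi)}{q_\phi(\mathbf z_\phi)}-\lambda\,\nabla\ln\frac{p(\mathbf u,\mathbf z_\phi)}{q_\psi(\mathbf z_\phi)}-\mu\,\nabla\ln\frac{p(\mathbf u,\mathbf z_\psi)}{q_\psi(\mathbf z_\psi)}+(\lambda+\mu-1)\nabla f. \tag{7}
$$
Each of the first three terms has norm at most $2K$. The last has norm at most $K$, since $|\lambda+\mu-1|\le1$. $\square$

### A.5 Proof of Proposition 6

*Proof.* Write $\bar p:=p(\cdot|\mathbf u,\bar\theta)$, which is the density of $\bar Y$. Equation 4, with $g$ the indicator of $\{\bar p=0\}$, shows that $\bar p(Y)>0$ almost surely. Let $r:=p(\cdot|\mathbf u)/\bar p$ on $\{\bar p>0\}$ and $r:=0$ elsewhere. Then $\int r\,\bar p=1$, and $\mathbb E\ln r(Y)$ is the KL divergence in the statement. Proposition 1 bounds it by $\Delta/\beta=\frac{\alpha}{\alpha-1}\Delta$. $\square$
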